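# Round Lower Bounds for Differentially-private or Bit-limited Distributed Nash Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Nash equilibrium (NE) seeking can converge linearly, up to a noise floor, while its messages are compressed and differentially private. This paper asks how fast such convergence can be. We consider $\mu$-strongly monotone games with $n$ players whose partial gradients are each $L$-Lipschitz, with $\kappa=L/\mu\ge100$. Messages are arbitrary and local computation is unlimited. Suppose that either the privacy budget for changing one cost or the number of transmitted bits is polynomial in $n$. We prove that a small constant relative error then requires
$$\tilde\Omega\big(D_0\min\{n^{2/7}\kappa^{1/2},\,(n\kappa)^{1/3},\,n^{1/2}\}\big)$$
rounds, where $D_0$ is the largest distance between two quarters of the network. Given a sufficiently large polynomial budget, we also give a private, quantized algorithm that takes $\tilde O(D(n\kappa)^{1/3})$ rounds on a directed graph of diameter $D$. When $D_0=\Theta(D)$, the two bounds agree up to logarithms for $n^{2/7}\le\kappa\le n^{1/2}$, and up to a further factor $n^{1/21}$ for smaller $\kappa$.

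## I. INTRODUCTION

Non-cooperative games describe networked systems, such as power grids and traffic networks, in which each agent's cost depends on the decisions of the others. Without a coordinator, the agents must find an NE by exchanging messages. These messages consume bandwidth and may disclose the agents' costs.

Chen, Huo, Ding, Dey and Shi [1] address both issues with CDP-NES, which perturbs local states and compresses differences. They show linear convergence to a neighborhood of the NE, with a guaranteed contraction factor no better than $1-1/(16n^2\kappa^2)$. Accelerated methods without privacy [2], [3] and quantizers with low bit rates [4] are also known. It is therefore natural to ask how much of this dependence on $n$ and $\kappa$ a better algorithm could remove.

Existing lower bounds do not answer this question. Bounds for games and saddle problems typically restrict the algorithm to linear combinations of gradients [5], [6]. Bounds for parallel optimization allow many queries per round, but only through an oracle [7], [8]. In NE seeking, however, each agent knows her entire cost function. If that function has a short description, as a quadratic does, she can transmit it, and $D$ rounds suffice. Other lower bounds concern channel capacity [9], the accuracy lost to privacy [10], games without monotonicity [11], or low-dimensional linear programs [12]. We know of no earlier round lower bound for strongly monotone games that is polynomial in $n$ on a complete graph and permits arbitrary local computation with any polynomial bandwidth.

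This paper constructs games in which knowing one's own cost is of little help. The NE is determined by a chain of random directions. Each agent holds one link of the chain, hidden among decoys of her own. The main difficulty is to keep the game strongly monotone everywhere, including at points that activate many decoys. The contributions are the following.

- For $\kappa\ge100$, we prove a round lower bound for every algorithm that is differentially private or sends finitely many bits (Theorem 1). It depends only logarithmically on the budget. With a polynomial budget, it gives $\Omega(n^{2/7})$ rounds even on a complete graph with constant $\kappa$.
- Given a sufficiently large polynomial budget, we give a private and quantized algorithm that uses $\tilde O(D(n\kappa)^{1/3})$ rounds per halving of the error (Theorem 2).
- For such budgets and fixed small accuracy, the optimal number of rounds is $\tilde\Theta(D(n\kappa)^{1/3})$ when $n^{2/7}\le\kappa\le n^{1/2}$ and $D_0=\Theta(D)$ (Corollary 1).

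Several ingredients come from earlier work. Chains of hidden random directions are due to Nemirovski [7], and our restoring force plays a role similar to the wall function of Bubeck et al. [8]. The information argument combines pointer chasing [13] with the direct-sum reasoning used for set disjointness [14]. The algorithm uses extrapolated warm starts for Halpern iteration, an idea found in recent higher-order methods [15] (see also [16]), and the reweighted Gaussian queries of Carmon et al. [17].

*Notations:* $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and TV denotes total variation distance. $\mathrm{Lap}(\vartheta)$ is the Laplace distribution with scale $\vartheta$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\ln(n\kappa)$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

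### A. Network Model

The $n\ge2$ agents communicate in synchronous rounds over a strongly connected directed graph of diameter $D$. The *separation* $D_0$ is the largest integer such that two sets of at least $n/4$ agents each are at directed distance at least $D_0$ from each other, in both directions. We always have $1\le D_0\le D$. Complete graphs, rings, paths and square grids have $D_0=\Theta(D)$.

### B. Problem Definition

Agent $i$ chooses $x_i\in\mathbb R$ and has cost $J_i(x)$. Write $F_i=\nabla_iJ_i$ and $F=(F_1,\dots,F_n)$. The constants $\mu,L,R>0$ are public, and $\kappa=L/\mu$.

**Assumption 1.** Each cost is *admissible*: $J_i$ is continuously differentiable and $\mu$-strongly convex in $x_i$, the function $F_i$ is $L$-Lipschitz on $\mathbb R^n$, and $|F_i(0)|\le LR$.

**Assumption 2.** For all $x,y$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. The NE $x^\star$, which is the unique zero of $F$, satisfies $\|x^\star\|\le R$.

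An *algorithm* runs for $K$ rounds on any admissible costs. In each round, every agent sends messages to her out-neighbors. They may be arbitrary randomized functions of her entire cost, her history and public randomness. At the end, agent $i$ outputs $x_i^K$. The *observation* $\mathcal O$ consists of the public randomness and all messages.

**Definition 1.** An algorithm is *$\zeta$-accurate* if $\|x^K-x^\star\|\le\zeta R$ with probability at least $1/2$ on every game satisfying Assumptions 1 and 2.

### C. Compression and Differential Privacy

We place no restriction on the compressor. An algorithm *uses $B$ bits* if, for each value of the public randomness, the sequence of all messages takes at most $2^B$ values.

**Definition 2.** Fix $0<\Delta\le2L$. Two sets of admissible costs are *adjacent* if they differ only for one agent $i$, and $|F_i(x)-F_i'(x)|\le\Delta(R+\|x\|)$ for all $x$. An algorithm is *$\epsilon$-differentially private* if the probabilities of any event determined by $\mathcal O$ differ by a factor of at most $e^\epsilon$ on adjacent sets.

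Admissible gradients satisfy $|F_i(x)|\le L(R+\|x\|)$. Hence $\Delta=2L$ permits any change of one cost, as in [1], and a smaller $\Delta$ is a weaker requirement.

**Definition 3.** An algorithm has *leakage at most $E$* if $I(J_1,\dots,J_n;\mathcal O)\le E$ under every finitely supported distribution of admissible costs.

## III. THE DECOY GAME

Fix positive integers $m,d,T$ with $md\le n/4$, an integer $N\ge2$, and a real number $\lambda\ge1$ with $\lambda^2\le\min\{T,\kappa/100\}$. Set
$$\eta=\frac{\lambda}{8T},\qquad s=\Big\lceil\frac{1152}{\eta^2}\Big\rceil,\qquad Q=\Big\lfloor\frac{c_1d\lambda}{s}\Big\rfloor,$$
where $c_1$ is a small absolute constant chosen in Appendix A.

Form $m$ *layers* of $d$ agents each. Place the odd layers in one of the two sets defining $D_0$, and the even layers in the other. Let $x^t\in\mathbb R^d$ collect the actions of layer $t$.

Let $\mathcal U=\{\pm d^{-1/2}\}^d$. Fix $u_0\in\mathcal U$, and draw $u_1,\dots,u_m$ independently and uniformly from $\mathcal U$. Define
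$$a_t=\frac R{\sqrt T}\Big(\frac T{T+1}\Big)^t,\qquad x^0=a_0u_0 .$$

A *link* is a pair $(v,u)\in\mathcal U^2$. Each agent of layer $t$ receives a *table* of $N$ links. One of them, in a uniformly random position, is the *true link* $(u_{t-1},u_t)$. The others are uniformly random *decoys*. All positions and decoys are drawn independently.

For $u\in\mathcal U$ and $z\in\mathbb R^d$, put
$$\varrho_u(z)=\|z-\langle u,z\rangle u\|,\qquad r_u(z)=\big(\langle u,z\rangle-\eta\varrho_u(z)\big)_+ .$$
Let $\psi(r,h)=h\arctan(r/h)$, with $\psi(r,0)=0$. The *force* of a link $(v,u)$ in layer $t$ is
$$g_{v,u}(x)=T\,\Gamma_{v,u}(x)-\lambda^2r_u(x^t)+\frac\lambda8\,\psi\big(r_u(x^t),\ \varrho_u(x^t)+\varrho_v(x^{t-1})\big),\tag{1}$$
where
$$\Gamma_{v,u}(x)=\min\big\{r_u(x^t),\ \langle u,x^t\rangle+\eta\varrho_u(x^t)-r_v(x^{t-1})\big\}.$$

For a real vector, let $\phi$ be the sum of its $Q$ largest positive entries and its $Q$ smallest negative entries. If there are fewer than $Q$ entries of a sign, all of them are included. For agent $i$ in layer $t$, let $[u]_i$ be her coordinate of $u$, and define
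$$G_i(x)=(1+\lambda^2)x_i+\phi\Big(\big([u]_i\,g_{v,u}(x)\big)_{(v,u)\text{ in her table}}\Big).\tag{2}$$
Agents outside the layers have $G_i(x)=x_i$. Agent $i$'s cost is $32\mu\int_0^{x_i}G_i(z,x_{-i})\,dz$ if this function is admissible, and $\mu x_i^2/2$ otherwise. Her cost thus depends only on her own table.

Each part has a separate purpose. The term $T\Gamma$ passes an amplitude from one layer to the next. The terms in $\lambda^2$ penalize motion away from the chain. The term $\psi$ adds curvature along the chain at points where decoys can be active. Finally, $\phi$ limits how many decoys act on one agent.

## IV. LOWER BOUND ANALYSIS

### A. Supporting Lemmas

**Lemma 1.** An algorithm that uses $B$ bits has leakage at most $B$. An $\epsilon$-differentially private algorithm has leakage at most $n\epsilon\lceil2L/\Delta\rceil$.

*Proof:* For the first claim, bound information by entropy, conditionally on the public randomness. For the second, interpolate the costs linearly, one agent at a time. This joins any two admissible sets by $n\lceil2L/\Delta\rceil$ adjacent steps. The log-likelihood ratio of the law of $\mathcal O$ for one set to any mixture of such laws is therefore at most the stated bound. ∎

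**Lemma 2.** There is an absolute constant $C_0$ with the following property. If
$$d\ge C_0\frac{T^2}{\lambda^2}\max\Big\{\ln(nN),\sqrt{T/\lambda^3}\Big\},\tag{3}$$
then with probability at least $0.99$:

1. the decoy game satisfies Assumptions 1 and 2;
2. its NE equals $a_tu_t$ on layer $t$ and zero outside the layers;
3. the whole mapping $F$ is $C\mu T$-Lipschitz.

*Proof:* See Appendix A.

An *epoch* is a block of $D_0$ rounds, and $\mathcal O_k$ is the observation after $k$ epochs. Let $P_j$ be the experiment in which layers $1,\dots,j$ receive their true links, while all later tables consist of $N$ decoys. The whole sequence $\mathbf u=(u_1,\dots,u_m)$ is drawn in every experiment. Thus $P_m$ is the decoy game.

**Lemma 3.** For an algorithm with leakage at most $E$ and any $k\le m$, the laws of $(\mathbf u,\mathcal O_k)$ under $P_m$ and $P_k$ are within total variation distance $kn\sqrt{E/(2N)}$.

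*Proof:* See Appendix B.

### B. Main results

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds. Let $\kappa\ge100$ and $0<\zeta\le e^{-6}$, and put $\nu=n/\ln(1/\zeta)$ and $\ell=\ln(n+E)$. Every $\zeta$-accurate algorithm with leakage at most $E$ satisfies
$$K\ge\tfrac13D_0T\ln\frac1\zeta,\qquad T=\Big\lfloor c\min\Big\{\nu^{2/7}\kappa^{1/2},\ \Big(\frac{\nu\kappa}{\ell}\Big)^{1/3},\ \Big(\frac\nu\ell\Big)^{1/2}\Big\}\Big\rfloor .$$
If accuracy is required only on games whose whole mapping $F$ is $L$-Lipschitz, the same bound holds with $T=\lfloor c\min\{\kappa,(\nu/\ell)^{1/2}\}\rfloor$.

*Proof:* We may assume $T\ge1$. Put $b=\ln(1/\zeta)\ge6$ and $k=\lfloor Tb/2\rfloor\ge Tb/3$. Suppose that $K\le kD_0$. Choose
$$m=k+1+T,\quad d=\Big\lfloor\frac n{4m}\Big\rfloor,\quad\lambda^2=\min\Big\{T,\frac\kappa{100}\Big\},\quad N=\lceil10^4n^4(E+n)\rceil .$$
Then $m\le Tb$, $d\ge\nu/(8T)$ and $\ln(nN)\le C\ell$.

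If $\lambda^2=\kappa/100$, condition (3) follows for small $c$ from $T^3\ell/\kappa\le c^3\nu$ and $T^{7/2}\kappa^{-7/4}\le c^{7/2}\nu$. If $\lambda^2=T$, it follows from $T^2\ell\le c^2\nu$. The second claim of the theorem falls under the latter case, and there $C\mu T\le L$. Hence Lemma 2 applies.

Pad the algorithm to $k$ epochs. Add one more epoch in which each agent announces the sign of her output. The leakage is now at most $E+n$.

Under $P_{k+1}$, these announcements are independent of the $Td$ signs in $u_{k+2},\dots,u_m$. By Chebyshev's inequality, at least a third of those signs are announced incorrectly with probability at least $1-9/(Td)\ge0.9$. By Lemma 3, this event has probability at least $0.89$ under $P_m$.

When the conclusion of Lemma 2 also holds, each incorrect sign contributes at least $a_m^2/d$ to the squared error. With probability at least $0.88$, the game therefore belongs to the required class and
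$$\|x^K-x^\star\|\ge a_m\sqrt{T/3}\ge\frac{Re^{-m/T}}{\sqrt3}\ge\frac{Re^{-b/2-2}}{\sqrt3}>\zeta R .$$
This contradicts $\zeta$-accuracy. ∎

*Remark 1:* Strongly monotone games are restricted strongly monotone, so Theorem 1 applies to the larger class studied in [1]. The privacy analysis there assumes bounded gradients, which is compatible with strong convexity only on bounded action sets. Restricting our games to $[-R,R]^n$ bounds their gradients and preserves the NE, so the lower bound covers that variant as well.

*Remark 2:* Some bound on the leakage is necessary, since otherwise the agents can exchange their costs in $D$ rounds. Even quasi-polynomial leakage changes Theorem 1 only by polylogarithmic factors.

## V. A PRIVATE AND QUANTIZED ALGORITHM

The algorithm works with the smoothed mapping
$$H(x)=\mathbb E\,F(x+\sigma\xi),\qquad\xi\sim\mathcal N(0,I_n).$$
One exchange of noisy samples lets all agents evaluate $H$ on a ball of radius $\sigma$. The next lemma bounds the number of balls needed.

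**Lemma 4.** Let $H$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with its zero within distance $\rho$ of a known point $x_0$. Let $0<\sigma\le\rho$ and $P=2\Lambda\rho/(\mu\sigma)$. There is a deterministic procedure that makes at most $P^C$ queries to $H$ and groups them, as it proceeds, into consecutive *runs*. Each query lies within $\sigma$ of the first query of its run. If all answers have error at most $\mu\rho P^{-C}$, then:

1. all queries lie within $C\rho$ of $x_0$;
2. there are at most $C(\rho/\sigma)^{2/3}\ln^2P$ runs;
3. the output is within $\rho/8$ of the zero of $H$.

*Proof:* See Appendix C.

**Algorithm 1.** The inputs are an accuracy $\zeta$, a batch size $M$ and a noise scale $\vartheta$. All agents start from $x=0$. For $j=0,\dots,\lceil\log_2(1/\zeta)\rceil-1$, they do the following.

1. Set $R_j=2^{-j}R$ and $\sigma=R_j/(4\sqrt{n\kappa})$. Start the procedure of Lemma 4 with $x_0=x$, $\rho=2R_j$ and $\Lambda=\sqrt nL$.
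2. Whenever a run begins at a point $z$, draw public standard Gaussian vectors $\xi_l$, one batch of $M$ for each possible query. Put $z_l=z+\sigma\xi_l$.
3. Agent $i$ adds independent $\mathrm{Lap}(\vartheta)$ noise to each $F_i(z_l)/(R+\|z_l\|)$. She rounds the result to $\vartheta\mathbb Z$ and clips it to $[-L,L]$.
4. Flood these numbers for $D$ rounds. Let $\hat f_l\in\mathbb R^n$ collect those for $z_l$.
5. Answer each query $z+\sigma v$ of the run from an unused batch, by
$$\frac1M\sum_l(R+\|z_l\|)\,\hat f_l\,e^{\langle\xi_l,v\rangle-\|v\|^2/2}.\tag{4}$$
6. Replace $x$ by the output of the procedure. Halt early if the run bound of Lemma 4 would be exceeded.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $0<\zeta\le1/2$ and $W=2n\kappa/\zeta$. For suitable $M$ and $\vartheta$, Algorithm 1 is $\zeta$-accurate, uses $W^C$ bits, and takes
$$K\le CD(n\kappa)^{1/3}\ln^2(2n\kappa)\ln(1/\zeta)$$
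rounds. It is $\epsilon$-differentially private whenever $\epsilon L/\Delta\ge W^C$.

*Proof:* See Appendix D.

Combining Lemma 1 with Theorems 1 and 2 gives the optimal exponent.

**Corollary 1.** Fix $0<\zeta\le e^{-6}$ and a sufficiently large constant $a$. Suppose that $D_0=\Theta(D)$ and $n^{2/7}\le\kappa\le n^{1/2}$. Among $\zeta$-accurate, $\epsilon$-differentially private algorithms with $\epsilon L/\Delta=n^a$, the least number of rounds is
$$\tilde\Theta\big(D(n\kappa)^{1/3}\big)\qquad(n\to\infty).$$
The same holds among $\zeta$-accurate algorithms that use $n^a$ bits.

*Remark 3:* If the whole mapping is $L$-Lipschitz, extragradient [18] with flooding takes $O(D\kappa\ln(1/\zeta))$ rounds. For large $\kappa$ and $D_0=\Theta(D)$, Theorem 1 shows that this order cannot be beaten once $n\ge\kappa^2\ell\ln(1/\zeta)$. Given its budget, Theorem 2 beats it when $n=o(\kappa^2/\ln^6\kappa)$. For fixed accuracy and large polynomial budgets, the threshold is thus $n=\tilde\Theta(\kappa^2)$.

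## VI. CONCLUSION AND FUTURE WORK

We showed that a polynomial privacy budget, or a polynomial number of bits, forces polynomially many rounds of NE seeking in strongly monotone games with $\kappa\ge100$, whatever the agents compute locally. The exponent is determined under the conditions of Corollary 1.

Our bounds do not match for $\kappa<n^{2/7}$, where they differ by $n^{1/21}\kappa^{-1/6}$ up to logarithms, or for $\kappa>n^{1/2}$. Algorithm 1 also needs full strong monotonicity, and its budget is a polynomial of high degree that we did not optimize. It would be of interest to close the gap for constant $\kappa$ and to find the smallest budget that allows the optimal number of rounds.

## VII. APPENDIX

### A. Proof of Lemma 2

Agents outside the layers are decoupled, so we ignore them. The constants $C$ below do not depend on $c_1$ or $C_0$.

*Regular tables:* With probability at least $0.99$, the following hold in every layer $t$.

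- **(R1)** Each decoy $(v,u)$ satisfies $|\langle u,u_t\rangle|\le\eta/8$ and $|\langle v,u_{t-1}\rangle|\le\eta/8$.
- **(R2)** For every collection of at most $s$ decoys from the tables of the layer, and every $z$, we have $\sum\langle u,z\rangle^2\le36\|z\|^2$ and $\sum\langle v,z\rangle^2\le36\|z\|^2$.

By Hoeffding's inequality, (R1) fails with probability at most $4nNe^{-d\eta^2/128}$. For (R2) we use the usual net argument [19]. The norm of a $d\times s$ matrix is at most twice the maximum of its bilinear form over two $1/4$-nets, of sizes at most $9^d$ and $9^s$. Each value of the form exceeds $3$ with probability at most $e^{-9d/2}$. Hence (R2) fails with probability at most $2(9nN)^se^{-2d}$. By (3), the two bounds sum to at most $0.01$ for large $C_0$. Assume (R1) and (R2) from now on.

*Active decoys:* Fix $x$, and write
$$w^t=x^t-\langle u_t,x^t\rangle u_t,\quad\varrho_t=\|w^t\|,\quad h_t=\varrho_t+\varrho_{t-1},\quad\theta_t=\min\Big\{1,\frac{h_t^2}{\|x^t\|^2}\Big\}.$$
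Set $\theta_t=1$ if $x^t=0$, and $\theta_0=0$. Call a link *active* if its force is nonzero. We claim that, over all tables of layer $t$,
$$\#\{\text{active decoys}\}\le s\theta_t,\qquad\#\{\text{decoys with }r_v(x^{t-1})>0\}\le s\theta_{t-1}.\tag{5}$$

Call the vector $u$ of a decoy *large* if $|\langle u,w^t\rangle|>\eta\|x^t\|/4$. There are none if $x^t=0$. Otherwise, by (R2), any $j\le s$ large vectors satisfy
$$j\le\frac{576\varrho_t^2}{\eta^2\|x^t\|^2}\le\frac{s\theta_t}2 .$$
So there are at most $s\theta_t/2$ in total. If $u$ is not large, (R1) gives $|\langle u,x^t\rangle|\le3\eta\|x^t\|/8$ and $\varrho_u(x^t)\ge7\|x^t\|/8$. Consequently,
$$r_u(x^t)=0,\qquad\langle u,x^t\rangle+\eta\varrho_u(x^t)\ge\eta\|x^t\|/2 .$$
The same reasoning for $v$ and $x^{t-1}$ shows that at most $s\theta_{t-1}/2$ decoys have $r_v(x^{t-1})>0$.

Now suppose a decoy is active and $u$ is not large. Then $r_v(x^{t-1})>\eta\|x^t\|/2$. Thus $v$ is large, and (R1) gives $r_v(x^{t-1})\le\frac32|\langle v,w^{t-1}\rangle|$. It follows that $|\langle v,w^{t-1}\rangle|>\eta\|x^t\|/3$. By (R2), the number of such decoys is at most
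$$\min\Big\{\frac s2,\frac{324\varrho_{t-1}^2}{\eta^2\|x^t\|^2}\Big\}\le\frac{s\theta_t}2,$$
where only the first bound is used if $x^t=0$. This proves (5).

*The equilibrium:* At the point with $x^t=a_tu_t$, every $\theta_t$ is zero, so no decoy is active. Layer $t$ of $G$ then equals $\big(a_t+T(a_t-a_{t-1})\big)u_t=0$. Moreover, $\sum_{t\ge1}a_t^2\le R^2$.

*The chain without decoys:* Fix a line with direction $\dot x$, and let dots denote derivatives along it. All our functions are Lipschitz along the line. Two such functions have equal derivatives at almost every point where they coincide. Thus, almost everywhere, a minimum, a positive part or $\phi$ has the derivative of the piece in force, and a vanishing term has derivative zero.

Decompose $\dot x^t=p_tu_t+q^t$ with $q^t\perp u_t$. Put $q_t=\|q^t\|$ and $p_0=q_0=0$. Then $|\dot\varrho_t|\le q_t$. Let $g_t$ and $\Gamma_t$ belong to the true link, and let $\alpha_t$ be the indicator of $r_{u_t}(x^t)>0$.

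According to the branch of the minimum in force, choose
$$\gamma_t=\alpha_tp_t\qquad\text{or}\qquad\gamma_t=p_t-\alpha_{t-1}p_{t-1}.$$
Then $|\dot\Gamma_t-\gamma_t|\le\eta(q_t+q_{t-1})$. In both cases,
$$2p_t\gamma_t-\gamma_t^2\ge\alpha_tp_t^2-\alpha_{t-1}p_{t-1}^2 .$$
Summing over $t$ gives
$$\sum_tp_t\gamma_t\ge\tfrac12\sum_t\gamma_t^2 .\tag{6}$$

For $r>0$, the partial derivatives of $\psi$ satisfy
$$\psi_r=\frac{h^2}{h^2+r^2},\qquad0\le\psi_h\le\arctan(r/h)\le\frac\pi2 .$$
For the true link, $\psi_r\ge\theta_t/2$ whenever $\alpha_t=1$. Since $\lambda^2\eta\le T\eta=\lambda/8$, differentiating (1) yields
$$\dot g_t=T\gamma_t-\alpha_t\Big(\lambda^2-\frac\lambda8\psi_r\Big)p_t+e_t,\qquad|e_t|\le\frac\lambda2(q_t+q_{t-1}).\tag{7}$$
In particular, $\sum_t|p_te_t|\le\frac12\sum_t(p_t^2+\lambda^2q_t^2)$. Define
$$V=\sum_t\big(p_t^2+\lambda^2q_t^2+\lambda\theta_tp_t^2+T\gamma_t^2\big)\ge\|\dot x\|^2 .$$
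Let $G^\circ$ be the mapping whose layer $t$ is $(1+\lambda^2)x^t+g_tu_t$. By (6) and (7),
$$\langle\dot G^\circ,\dot x\rangle\ge\sum_t\Big(\frac{p_t^2+\lambda^2q_t^2}2+\frac{\lambda\theta_tp_t^2}{16}+\frac{T\gamma_t^2}2\Big)\ge\frac V{16}.\tag{8}$$

The derivative $\dot G$ differs from $\dot G^\circ$ in two ways: $\phi$ retains some decoys, and it discards some true links. Let $\Sigma_1$ and $\Sigma_2$ be the absolute values of their contributions to $\langle\dot G,\dot x\rangle$.

*Retained decoys:* A decoy of layer $t$ satisfies
$$\begin{aligned}|\dot g_{v,u}|\le{}&3T\big(|\langle u,\dot x^t\rangle|+\eta\|\dot x^t\|\big)+T\,\mathbf 1_{\{r_v>0\}}\big(|\langle v,\dot x^{t-1}\rangle|+\eta\|\dot x^{t-1}\|\big)\\&+\lambda\,\mathbf 1_{\{r_u>0\}}\frac{|\langle u,x^t\rangle|}{\|x^t\|}\big(\|\dot x^t\|+\|\dot x^{t-1}\|\big).\end{aligned}$$
The last term uses $\psi_h\le\arcsin(\langle u,x^t\rangle/\|x^t\|)$ when $r_u>0$.

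By (R1), $|\langle u,\dot x^t\rangle|\le|\langle u,q^t\rangle|+\eta|p_t|$, and likewise for $v$. Square and sum over the active decoys of all layers. Using (5), (R2) and $s\eta^2\le C$, we obtain
$$\sum\dot g_{v,u}^2\le CT^2\sum_t(q_t^2+\theta_tp_t^2)+C\lambda^2\|\dot x\|^2\le CT^2\min\Big\{\frac V\lambda,\|\dot x\|^2\Big\}.\tag{9}$$
The last step uses $\lambda^3\le T^2$.

Let $k_i\le2Q$ be the number of active decoys that agent $i$ retains. By (5), these numbers sum to at most $s\theta_t$ in layer $t$. Hence
$$\sum_ik_i\dot x_i^2\le\sum_t\Big(\frac{2s\theta_tp_t^2}d+4Qq_t^2\Big)\le4\Big(\frac s{d\lambda}+\frac Q{\lambda^2}\Big)V .$$
Each force in (2) has a coefficient of size $d^{-1/2}$. The Cauchy–Schwarz inequality, (9) and $T^2\le s\lambda^2$ now give
$$\Sigma_1^2\le C\Big(\frac{s^2}{d^2}+\frac{sQ}{d\lambda}\Big)V^2\le C\Big(\frac{s^2}{d^2}+c_1\Big)V^2 .\tag{10}$$

*Discarded true links:* An agent discards an active true link only if she has at least $Q$ active decoys. By (5), such agents form a fraction at most $\varphi\theta_t$ of layer $t$, where
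$$\varphi=\frac s{Qd}\le\frac{2s^2}{c_1d^2\lambda}\le\frac1\lambda .$$
These inequalities, and $Q\ge1$, hold once $C_0$ is large in terms of $c_1$. Therefore
$$\Sigma_2\le\sum_t|\dot g_t|\big(\varphi\theta_t|p_t|+\sqrt{\varphi\theta_t}\,q_t\big).$$
By (7), $\sum_t\theta_t\dot g_t^2\le C(T+\lambda^3)V$. Another application of Cauchy–Schwarz gives
$$\Sigma_2^2\le C(T+\lambda^3)\Big(\frac{\varphi^2}\lambda+\frac\varphi{\lambda^2}\Big)V^2\le\frac C{c_1}\Big(1+\frac T{\lambda^3}\Big)\frac{s^2}{d^2}V^2 .\tag{11}$$

Choose $c_1$ small and then $C_0$ large. By (3), (10) and (11), we have $\Sigma_1+\Sigma_2\le V/32$. With (8), this gives $\langle\dot G,\dot x\rangle\ge\|\dot x\|^2/32$. Integration along lines shows that $32\mu G$ is $\mu$-strongly monotone.

*Lipschitz constants:* By (7), $\sum_t\dot g_t^2\le CT^2\|\dot x\|^2$. Together with (9) and $T^2Q/d\le c_1\lambda^3$, this gives, for small $c_1$,
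$$|\dot G_i|\le\big(1+\lambda^2+CT\sqrt{Q/d}\big)\|\dot x\|\le3\lambda^2\|\dot x\|,$$
$$\|\dot G\|\le\big(1+\lambda^2+CT+CT\sqrt{Q/d}\big)\|\dot x\|\le CT\|\dot x\| .$$
Since $96\mu\lambda^2\le L$, each $32\mu G_i$ is $L$-Lipschitz. It vanishes at a point of norm at most $R$, so its absolute value at $0$ is at most $LR$. Strong monotonicity gives strong convexity in $x_i$. Hence all costs are admissible and $F=32\mu G$. ∎

### B. Proof of Lemma 3

Put $\delta=\sqrt{E/(2N)}$. Let $\tau_k$ be the maximum, over $j\ge k$, of the distance between the laws of $(\mathbf u,\mathcal O_k)$ under $P_k$ and $P_j$. Clearly $\tau_0=0$. It suffices to show that $\tau_k\le\tau_{k-1}+n\delta$.

*Factorization:* Let $X_i$ be the table of agent $i$, which is trivial outside the layers. Given the tables, $\mathcal O_k$ has a density $\prod_i\pi_i(X_i)$ with respect to a measure that does not depend on them. To obtain it, consider the conditional law of agent $i$'s messages in each round, given her table and the messages she has seen. Take its density with respect to the average over her finitely many tables, and multiply over rounds.

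The factor $\pi_i$ depends on $\mathcal O_k$ only through the public randomness, the messages that $i$ sent, and those she received before the last round. The tables are independent given $\mathbf u$, and the factorization shows that they remain independent given $(\mathbf u,\mathcal O_k)$.

For $i$ in layer $t$, let $Z_i$ be the ratio of two averages of $\pi_i(X_i)$. The numerator averages over tables containing the true link $(u_{t-1},u_t)$. The denominator averages over tables of decoys only. Set $Z_i=1$ if the denominator vanishes. Inserting the true link into agent $i$'s table multiplies the density of $(\mathbf u,\mathcal O_k)$ by $Z_i$, wherever that density is positive. Let $Z^{(t)}$ be the product of the $Z_i$ over layer $t$.

*Links disconnected from the chain:* Let $j\le t-2$, and let $i$ belong to layer $t$. Condition on all entries of $\mathbf u$ except $u_{t-1}$ and $u_t$. Under $P_j$, the pair $(u_{t-1},u_t)$ is uniform and independent of $\mathcal O_k$.

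Insert this pair into agent $i$'s table alone. Its joint law with $\mathcal O_k$ becomes the $P_j$-law of $(X_{i,A},\mathcal O_k)$, where $A$ is an independent uniform position. The entries of $X_i$ are independent and identically distributed under $P_j$, so
$$I(X_{i,A};\mathcal O_k)\le\frac1N\sum_{a=1}^NI(X_{i,a};\mathcal O_k)\le\frac{I(X_i;\mathcal O_k)}N\le\frac EN .$$
The distance between the two experiments is $\mathbb E_{P_j}(1-Z_i)_+$. By Pinsker's inequality, it is at most $\delta$. Nonnegative numbers satisfy $(1-\prod z_i)_+\le\sum(1-z_i)_+$. Therefore
$$\mathbb E_{P_j}\big(1-Z^{(t)}\big)_+\le d\delta\qquad(j\le t-2).\tag{12}$$

*One epoch:* For $j>k$, the same inequality bounds the distance between the laws under $P_k$ and $P_j$ by
$$\sum_{t=k+1}^j\mathbb E_{P_k}\big(1-Z^{(t)}\big)_+ .$$
By (12), each term with $t\ge k+2$ is at most $d\delta$.

For $t=k+1$, compare $P_k$ with $P_{k-1}$. Given $(\mathbf u,\mathcal O_{k-1})$, the tables outside layer $k$ have the same joint law in both experiments. Layer $k+1$ is at distance at least $D_0$ from layer $k$. Hence no message sent by layer $k$ during epoch $k$ can affect the messages on which $Z^{(k+1)}$ depends.

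It follows that $Z^{(k+1)}$ has the same conditional law given $(\mathbf u,\mathcal O_{k-1})$ under $P_k$ and $P_{k-1}$. By (12),
$$\mathbb E_{P_k}\big(1-Z^{(k+1)}\big)_+\le\tau_{k-1}+\mathbb E_{P_{k-1}}\big(1-Z^{(k+1)}\big)_+\le\tau_{k-1}+d\delta .$$
Since $md\le n$, we conclude that $\tau_k\le\tau_{k-1}+n\delta$. ∎

### C. Proof of Lemma 4

The notation here is local. Translate so that $x_0=0$, and let $\bar x$ be the zero of $H$.

*An exact sequence:* Put $\beta=\frac12(\sigma/\rho)^{2/3}$ and $\alpha_t=(\beta/\Lambda)(1+\beta/2)^t$. Let $t_*=O(\beta^{-1}\ln P)$ be the first index with $\alpha_{t_*}\ge64/\mu$. For $0\le t\le t_*$, define $x_{t+1}$ by
$$x_{t+1}+\alpha_tH(x_{t+1})=(1-\beta)x_t .$$
The map $(I+\alpha_tH)^{-1}$ is nonexpansive and fixes $\bar x$. By induction, $\|x_t-\bar x\|\le\rho$, so $\|x_t\|\le2\rho$.

Let $d_t=x_{t+1}-x_t$ and $d_{-1}=0$. Then $\|d_0\|\le\alpha_0\|H(0)\|\le\beta\rho$. For $t\ge1$,
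$$\alpha_t\big(H(x_{t+1})-H(x_t)\big)=p_t-d_t,\qquad p_t=\Big(1-\frac\beta2\Big)d_{t-1}+\frac{\beta^2}2x_{t-1}.$$
Monotonicity gives $\langle p_t-d_t,d_t\rangle\ge0$. By convexity of the squared norm,
$$\|d_t\|^2+\|p_t-d_t\|^2\le\|p_t\|^2\le\Big(1-\frac\beta2\Big)\|d_{t-1}\|^2+2\beta^3\rho^2 .$$
It follows that $\|d_t\|\le2\beta\rho$ and $\|p_t-d_{t-1}\|\le2\beta^2\rho$. Summing gives $\sum_t\|p_t-d_t\|^2=O(\beta^2\rho^2\ln P)$. By Cauchy–Schwarz,
$$\sum_{t=0}^{t_*}\|d_t-d_{t-1}\|=O(\sqrt\beta\,\rho\ln P).\tag{13}$$
Finally, $\|H(x_{t_*+1})\|\le4\beta\rho/\alpha_{t_*}$, so $\|x_{t_*+1}-\bar x\|\le\rho/32$.

*Computing one step:* Put $\delta=\sigma/(16(t_*+1)^2)$. Starting from $\tilde x_{-1}=\tilde x_0=0$, we compute points with $\|\tilde x_t-x_t\|\le2t\delta$. At step $t$, let
$$z=2\tilde x_t-\tilde x_{t-1},\qquad\Phi(x)=x+\alpha_tH(x)-(1-\beta)\tilde x_t .$$
The map $\Phi$ is $1$-strongly monotone and $\chi$-Lipschitz, where $\chi=1+\alpha_t\Lambda=O(P)$. Its zero $x^+$ is within $2t\delta$ of $x_{t+1}$. Hence
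$$e_t:=\|x^+-z\|\le\|d_t-d_{t-1}\|+8t\delta\le3\rho .$$

For $\omega>0$, let $y(\omega)$ be the zero of $\Phi_\omega(x)=\Phi(x)+\omega(x-z)$. Monotonicity gives $\langle y(\omega)-z,y(\omega)-x^+\rangle\le0$, so $\|y(\omega)-z\|\le e_t$. Strong monotonicity then gives, for $0<\omega'<\omega$,
$$\|y(\omega)-z\|\le\frac{\chi e_t}\omega,\quad\|y(\omega)-x^+\|\le\omega e_t,\quad\|y(\omega)-y(\omega')\|\le\Big(1-\frac{\omega'}\omega\Big)e_t .$$

Start at $\omega=3\chi\rho/\delta$. Multiply $\omega$ repeatedly by $1-\delta/(3\rho)$ until $\omega\le\delta/(3\rho)$. The points $y(\omega)$ start within $\delta$ of $z$, move by at most $\delta$ each time, and end within $\delta$ of $x^+$. Their total movement is $O(e_t\ln P)$.

Track these points starting from $z$. For each $\omega$, take $\lceil3\chi^2\rceil$ steps
$$x\leftarrow x-\frac{1+\omega}{(\chi+\omega)^2}\,\Phi_\omega(x).$$
Put $b=(1+\omega)/(\chi+\omega)\ge1/\chi$. An exact step multiplies the distance to $y(\omega)$ by at most $1-b^2/2$. An error of at most $\delta/(4\alpha_t)$ in $H$ adds at most $b^2\delta/4$. Thus an iterate that starts within $2\delta$ of $y(\omega)$ stays within $2\delta$ and ends within $\delta$.

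Take the last iterate as $\tilde x_{t+1}$. It is within $2\delta$ of $x^+$, which completes the induction. All queries have norm $O(\rho)$. Both their number and $\alpha_t\mu\rho/\delta$ are polynomial in $P$. The final error is at most $\rho/32+2(t_*+1)\delta\le\rho/8$.

*Counting runs:* Begin a run at each new $t$, and whenever a query is farther than $\sigma$ from the first query of the current run. In the latter case, $y(\omega)$ has moved by at least $\sigma-4\delta\ge\sigma/2$. By (13), the number of runs is
$$O\Big(t_*+\frac{\ln P}\sigma\sum_te_t\Big)=O\Big(\frac{\ln P}\beta+\frac{\sqrt\beta\,\rho\ln^2P}\sigma\Big)=O\big((\rho/\sigma)^{2/3}\ln^2P\big).\qquad\blacksquare$$

### D. Proof of Theorem 2

*Smoothing error:* The mapping $H$ is $\mu$-strongly monotone and $\sqrt nL$-Lipschitz. Replacing $\xi_i$ by zero inside $F_i$ shows that $\mathbb E[\xi_iF_i(x+\sigma\xi)]\le L\sigma$. The zero $\bar x$ of $H$ therefore satisfies
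$$0=\mathbb E\langle F(\bar x+\sigma\xi),\bar x-x^\star\rangle\ge\mu\,\mathbb E\|\bar x+\sigma\xi-x^\star\|^2-nL\sigma^2 .$$
Hence $\|\bar x-x^\star\|\le\sqrt{n\kappa}\,\sigma=R_j/4$.

Suppose that stage $j$ starts within $R_j$ of $x^\star$ and that all its answers meet the tolerance of Lemma 4. It then ends within $R_j/4+\rho/8=R_j/2$ of $x^\star$. Each run costs $D$ rounds and $\rho/\sigma=8\sqrt{n\kappa}$, which gives the bound on $K$.

*Sampling error:* Until the first inaccurate answer, every run begins at a point of norm $O(R)$. Each query has $\|v\|\le1$, and $v$ is independent of the unused batch.

Without noise and rounding, (4) has mean $H(z+\sigma v)$. Each of its $M$ terms has second moment
$$e^{\|v\|^2}\,\mathbb E\|F(z+2\sigma v+\sigma\xi)\|^2\le CnL^2R^2 .$$
The normalized gradients lie in $[-L,L]$, so clipping does not increase their error. Noise and rounding therefore add at most $C\sqrt nR\vartheta$ to the expected error. In total, the expected error of an answer is at most
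$$C\sqrt nR\big(\vartheta+L/\sqrt M\big).$$

There are $W^{O(1)}$ queries, and each has tolerance at least $LR\,W^{-O(1)}$. Take $M=\lceil W^{C'}\rceil$ and $\vartheta=LW^{-C'}$ for a large absolute constant $C'$. By Markov's inequality and a union bound, all answers are accurate with probability at least $0.9$.

*Bits and privacy:* On any admissible costs, each agent releases $W^{O(1)}$ numbers, each taking $O(L/\vartheta)$ values. Flooding them uses $W^{O(1)}$ bits.

Given the public randomness and the earlier releases, each normalized gradient differs by at most $\Delta$ on adjacent costs. The Laplace mechanism makes each release $(\Delta/\vartheta)$-differentially private, and these budgets add under adaptive composition [20]. Only the releases of the agent whose cost changes contribute. All messages are functions of the releases, so the total budget is at most $W^C\Delta/L$. ∎
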